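# Fisher Information Determines the Bayesian Error of Fixed-Budget Best-Arm Identification in Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian fixed-budget best-arm identification (BAI) with logistic, Poisson and other generalized linear rewards. We show that the expected probability of error (PoE) of any sampling rule, adaptive or not, is governed by one quantity: the probability that the best arm leads some competitor by only a small number of standard errors, computed from the Fisher information at the true parameter. Our upper bound holds for every smooth log-concave prior with positive curvature. For Gaussian priors, we prove a lower bound that matches it within a factor $\mathcal O((1+S)^2\log(K/\mathrm{PoE}))$, where $K$ is the number of arms and, in the logistic model, $S$ is the largest prior standard deviation of a logit. Both bounds hold at every budget, and the factor between them involves neither the dimension nor the smallest slope of the link function. As a consequence, a convex program yields a fixed allocation that is optimal within the same factor. We also show that giving up adaptivity in logistic bandits can multiply the required budget by $\exp((1+o(1))S\sqrt{2\log K})$, and that this exponent is sharp in polylogarithmic dimension.

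## 1 INTRODUCTION

In fixed-budget best-arm identification, a learner pulls $n$ arms and then names the one it believes to be best (Lattimore and Szepesvári, 2020). In the Bayesian version, the instance is drawn from a known prior and the learner is judged by its expected *probability of error* (Atsidakou et al., 2022). Nguyen et al. (2025) proposed to bound this error by an explicit function of the prior and the allocation, and to optimize the bound before any data are collected. Their guarantees cover multi-armed, linear and hierarchical bandits with Gaussian rewards.

**The question of non-Gaussian rewards.** Clicks, conversions and responses to a drug are binary outcomes or counts. The information carried by a pull then depends on the unknown parameter, and the posterior has no closed form. Nguyen et al. (2025) leave the analysis of logistic bandits open. They also ask for lower bounds with more than two arms, and note that their technique may not carry over to adaptive sampling.

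The usual remedy is a Gaussian approximation of the posterior. Its accuracy in total variation requires $n\gg d^2$ in general, where $d$ is the dimension (Katsevich, 2023). This excludes the small budgets at which a prior is most useful, especially in hierarchical models, where $d$ exceeds the number of arms. We therefore ask: *does the Fisher information still determine the PoE when the budget is too small for the posterior to be Gaussian?*

**Prior works.** Atsidakou et al. (2022) proved a lower bound for two Gaussian arms. Large-budget analyses have shown the role of near ties between the two best arms, for the simple regret of Bernoulli bandits (Komiyama et al., 2023) and for the PoE (Huang et al., 2026). Frequentist BAI guarantees for generalized linear models depend on the smallest slope of the link function (Azizi et al., 2022), or on a burn-in phase whose length does (Jun et al., 2021). In the logistic model, this slope is exponentially small in the size of the logits. In experimental design, it is standard to optimize a prior average of a function of the Fisher information (Chaloner and Larntz, 1989; Chaloner and Verdinelli, 1995), on asymptotic grounds. Appendix A discusses the origins of our tools.

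**Contributions.** **1)** We bound the PoE by the probability of a near tie measured in the Fisher metric. The bound holds for log-concave priors and all sampling rules, with an absolute constant (Theorem 4.1). **2)** Our main result is a matching lower bound for Gaussian priors, valid for every policy, budget and dimension (Theorem 4.2). To our knowledge, this is the first two-sided finite-budget description of the PoE in logistic or Poisson bandits. **3)** We derive a convex program whose solution is near-optimal among all fixed allocations (Corollary 4.4). **4)** We quantify the worst-case price of non-adaptivity in logistic bandits (Theorem 4.5). Unlike for Gaussian rewards, no polynomial in $d$ bounds it.

## 2 THE FISHER MARGIN

**Notation.** We write $[K]=\{1,\dots,K\}$, $\Delta_K$ for the probability simplex, and $\|v\|_A=\sqrt{v^\top Av}$. The Frobenius norm is $\|\cdot\|_F$, and $Df[v]$ is the derivative of $f$ in direction $v$.

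**Background.** There are $K\ge2$ arms, with distinct features $x_i\in\mathbb R^d$ and known offsets $c_i\in\mathbb R$. The parameter $\theta$ is drawn from a known prior $P_0$. Arm $i$ has *score* $\eta_i(\theta)=c_i+x_i^\top\theta$, and its rewards have density $\exp(y\eta_i-\psi(\eta_i))$ with respect to a fixed measure. We assume that $\psi$ is finite on $\mathbb R$ and that $\psi''>0$. The mean reward $\psi'(\eta_i)$ increases with the score, so the best arm is $i_*(\theta)=\arg\max_i\eta_i(\theta)$.

A *policy* consists of a sampling rule, which selects $A_1,\dots,A_n$ and observes $Y_1,\dots,Y_n$, and a decision rule, which outputs $J_n$. The history $H_n$ includes any internal randomness. The vector of pull counts is $N=(N_i)_{i\in[K]}$, and a *fixed allocation* is a sampling rule with deterministic $N$. The expected PoE is
$$\mathcal P_n=\mathbb P\big(J_n\ne i_*(\theta)\big).$$
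Its infimum is $\mathcal P_n^*$ over all policies, and $\mathcal P_n^{\rm fix}$ over fixed allocations with arbitrary decision rules. We use two assumptions, the second of which implies the first.

- **(A1)** $P_0$ has density $e^{-U}$, where $U\in C^2(\mathbb R^d)$ and $\nabla^2U\succ0$.
- **(A2)** $P_0=\mathcal N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$, and $|\psi'''|\le M\psi''$. We then set $S=M\max_i\|x_i\|_{\Sigma_0}$.

Written in natural parameters, Beta–Bernoulli and Gamma–Poisson bandits satisfy (A1). In (A2), we can take $M=1$ for logistic and Poisson rewards, and $M=0$ for Gaussian rewards. Note that $S$ does not depend on the prior mean.

Hierarchical models are included. Suppose that $\eta_i=b_i^\top\mu+\epsilon_i$, with effects $\mu\sim\mathcal N(\nu,\Sigma)$ and independent $\epsilon_i\sim\mathcal N(0,\sigma_{0,i}^2)$. Then we take $\theta=(\mu,\epsilon)$, and $S^2=M^2\max_i(\|b_i\|_\Sigma^2+\sigma_{0,i}^2)$.

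### 2.1 Margin and Decision Rule

For $N\in\mathbb R_+^K$, define the information matrix and the *Fisher margin* by
$$\Lambda_N(\theta)=\nabla^2U(\theta)+\sum_{i\in[K]}N_i\,\psi''(\eta_i(\theta))\,x_ix_i^\top,\qquad
\rho_N(\theta)=\max_{i}\,\min_{j\ne i}\frac{\eta_i(\theta)-\eta_j(\theta)}{\|x_i-x_j\|_{\Lambda_N(\theta)^{-1}}}.$$
The maximum is attained at $i=i_*(\theta)$. Thus $\rho_N$ is the smallest lead of the best arm, in units of standard errors. It is continuous in $\theta$ and vanishes at ties. The *near-tie probability* of a sampling rule is
$$\mathcal Q_n(r)=\mathbb P\big(\rho_N(\theta)\le r\big).$$
For a fixed allocation, this is an integral against the prior alone. Our upper bounds use the decision rule
$$J_n=\arg\max_{i\in[K]}\mathbb E[\eta_i(\theta)\mid H_n].\tag{1}$$
The posterior mean in (1) cannot be replaced by the posterior mode, on which the Laplace approximation of Nguyen et al. (2025) is centered (Appendix B.2).

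**Analysis overview.** We bound $\mathcal P_n$ from both sides in terms of $\mathcal Q_n$. Under (A2), for $\delta\in(0,1]$, we write
$$r_\delta=\frac1{25(1+S)\log(4K/\delta)},\qquad\Gamma_\delta=C(1+S)^2\log(4K/\delta),$$
where $C$ is an absolute constant. The proofs give $C=52400$, which we have not tried to optimize.

## 3 ALLOCATION STRATEGIES

**Allocation by optimization.** Let $\Omega=\{\omega\in\Delta_K:\omega_i\ge1/(2K)\text{ for all }i\}$. We minimize
$$\mathcal C(\omega)=\mathbb E_{\theta\sim P_0}\Big[\big(1-\sqrt2\,\rho_{n\omega}(\theta)/r_\delta\big)_+\Big]\tag{2}$$
over $\Omega$, and pull arm $i$ exactly $\lfloor n\omega_i\rfloor$ times. Evaluating (2) requires prior samples and linear algebra, but no posterior computation.

**Allocation by optimal design.** Let $\bar x_i=\sqrt{\psi''(\eta_i(\mu_0))}\,x_i$. Apply the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1) in the span of these vectors. It gives $\omega^G\in\Delta_K$, supported on at most $d^2$ arms, with
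$$\bar x_i\bar x_i^\top\preceq d\sum_k\omega_k^G\,\bar x_k\bar x_k^\top\qquad\text{for all }i.\tag{3}$$

**Adaptive allocations.** Theorems 4.1 and 4.2 also cover warm-up and fully sequential rules. For these, $N$ is random and is correlated with $\theta$.

## 4 BANDIT SETTINGS

### 4.1 Log-Concave Priors

**Theorem 4.1 (Upper bound).** *Under (A1), every sampling rule followed by (1) satisfies*
$$\mathcal P_n\le\frac{82}{r^2}\,\mathcal Q_n(r)\qquad\text{for all }r\in(0,1].$$

In particular, $\mathcal P_n\le82\,\mathcal Q_n(1)$. There is no union bound over competitors, no dependence on $d$, and no condition on how fast $\Lambda_N(\theta)$ varies.

### 4.2 Gaussian Priors

**Theorem 4.2 (Matching bounds).** *Assume (A2), and consider any sampling rule.*

*(i) For every decision rule and every $\delta\in(0,1]$,*
$$\mathcal P_n\ge\tfrac12\big(\mathcal Q_n(r_\delta)-\delta\big).$$

*(ii) For the decision rule (1) and every $r\in(0,1]$,*
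$$\mathcal P_n\le\frac{131(1+S)}{r}\,\mathcal Q_n(r).$$

**Tightness of the bounds.** For rule (1), taking $\delta=\mathcal P_n$ and $r=r_\delta$ gives
$$\tfrac13\,\mathcal Q_n(r_\delta)\le\mathcal P_n\le\Gamma_\delta\,\mathcal Q_n(r_\delta).$$
The ratio of the two sides is polynomial in $S$, although the information of an arm can change by a factor $e^S$ over one prior standard deviation. The scaling of $r_\delta$ as $1/S$ is optimal up to logarithms (Appendix B.1).

The realized counts of any policy lie in $n\Delta_K$. Part (i) therefore gives a prior-dependent lower bound on the Bayes-optimal error, for any number of arms:
$$\mathcal P_n^*\ge\tfrac12\Big(P_0\big(\max_{\omega\in\Delta_K}\rho_{n\omega}(\theta)\le r_\delta\big)-\delta\Big).$$
Letting $r\to0$ in part (ii) gives a bound of a familiar form.

**Corollary 4.3 (Pairwise bound).** *Under (A2), a fixed allocation $N$ followed by (1) satisfies*
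$$\mathcal P_n\le105(1+S)\sum_{i<j}\frac{\mathbb E\big[\|x_i-x_j\|_{\Lambda_N(\theta)^{-1}}\,\big|\,\eta_i=\eta_j\big]}{\|x_i-x_j\|_{\Sigma_0}}\exp\Big(-\frac{(\eta_i(\mu_0)-\eta_j(\mu_0))^2}{2\|x_i-x_j\|_{\Sigma_0}^2}\Big).$$
*If $N_i=\lfloor n\omega_i\rfloor$ with fixed $\omega_i>0$, then $\mathcal P_n=\mathcal O(1/\sqrt n)$.*

For Gaussian rewards, this is the linear bandit bound of Nguyen et al. (2025), up to the absolute constant.

**Allocation by optimization.** Minimizing an upper bound need not produce a good allocation. Here the lower bound certifies that it does.

**Corollary 4.4 (Near-optimal fixed allocation).** *Assume (A2) and $n\ge2K$. The function (2) is convex. Any $\omega$ that minimizes it over $\Omega$ up to an additive error $\delta$, followed by (1), satisfies*
$$\mathcal P_n\le\Gamma_\delta\big(\mathcal P_n^{\rm fix}+\delta\big).$$
*Projected stochastic subgradient descent attains this guarantee in expectation with $\mathcal O(K^2/\delta^2)$ prior samples.*

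### 4.3 The Price of Non-Adaptivity

**Theorem 4.5 (Fixed versus adaptive allocations).**

*(i) Assume (A2), and let*
$$R=d\exp\Big(S\sqrt{2\log(K/\delta)}+S\sqrt{2\log(d^2/\delta)}\Big).$$
*The fixed allocation $N_i'=\lceil Rn\,\omega_i^G\rceil$ uses at most $Rn+d^2$ pulls. With rule (1), its PoE is at most $\Gamma_\delta(\mathcal P_n^*+\delta)$.*

*(ii) Fix $S>0$. There are logistic bandits satisfying (A2) with this $S$, with $K\to\infty$ and $d\le\log^2K$, for which the following holds. A two-batch policy with at most $\log^9K$ pulls has PoE $o(1/\log K)$. Every fixed allocation with PoE at most $1/4$ uses at least*
$$\exp\big((1-o(1))S\sqrt{2\log K}\big)$$
*pulls.*

On the instances of (ii), part (i) with $\delta=\log^{-2}K$ gives a vanishing PoE with $\exp((1+o(1))S\sqrt{2\log K})$ pulls. The exponent is therefore sharp, including its constant. For Gaussian rewards, $S=0$ and $R=d$. The additional factor in logistic bandits arises because an adaptive policy can learn which arms are informative.

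## 5 GENERAL PROOF SCHEME

**Conditioning on the history.** Like Nguyen et al. (2025), we condition on $H_n$ rather than on $\theta$. Whatever the sampling rule, the posterior density is $\pi\propto e^{-V}$, where
$$V(\theta)=U(\theta)+\sum_{t\le n}\big(\psi(\eta_{A_t}(\theta))-Y_t\,\eta_{A_t}(\theta)\big),\qquad\nabla^2V=\Lambda_N.$$
We compare the posterior error with $\pi(\rho_N\le r)$ for each history, and then average. We never approximate $\pi$.

**Upper bounds.** The localization lemma reduces the comparison to a line segment carrying a log-concave density. Each arm is best on an interval of this segment. On any such interval that does not contain the mode, a fixed fraction of the mass lies within $r$ standard errors of a tie.

**Lower bound.** A near tie with arm $j$ becomes an error if $\theta$ is pushed in the direction $\Lambda_N(\theta)^{-1}(x_j-x_{J_n})$. This direction varies with $\theta$, so the push distorts volume, and the first-order distortion can grow with $d$. However, conservation of mass forces this term to cancel, up to bounded fluctuations, against the first-order change in density. The second-order term is a squared Frobenius norm, which is at most $S^2$ in every dimension. A softmax then combines the $K-1$ directions at a logarithmic cost.

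## 6 CONCLUSION

In generalized linear bandits with Gaussian priors, the Fisher information determines the Bayesian PoE at every budget and in every dimension, up to the factor $\Gamma_\delta$. This makes near-optimal fixed allocation a convex problem, and it shows how much fixed allocations can lose. Our constants are large, and the lower bound requires a Gaussian prior. We also do not identify the best adaptive sampling rule. By Theorem 4.2, finding it up to the factor $\Gamma_\delta$ amounts to minimizing the near-tie probability.

## ORGANIZATION OF THE APPENDIX

Appendix A credits the tools we build on. Appendix B gives two examples that delimit our results. Appendix C contains all proofs.

## A EXTENDED RELATED WORK

**Inequalities in the Hessian metric.** Brascamp and Lieb (1976) bound variances under $e^{-V}$ using $(\nabla^2V)^{-1}$. Theorem 4.1 can be read as a counterpart for the 0–1 loss. Gopi et al. (2023) used localization to prove an isoperimetric inequality for self-concordant Hessian metrics. Theorem 4.2(ii) is close to their result, whereas Theorem 4.1 needs no self-concordance. The condition $|\psi'''|\le M\psi''$ comes from Bach (2010). The Frobenius-norm property in Lemma C.2 is the strong self-concordance of Laddha et al. (2020), and our verification adapts the standard one for the logarithmic barrier.

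**Lower bounds.** For an exactly Gaussian posterior, the inequality behind Theorem 4.2(i) is of the type proved by Nazarov (2003); see also Chernozhukov et al. (2017). Parameter-dependent directions appear in the van Trees inequalities of Gill and Levit (1995), for quadratic loss. The new steps here are the dimension-free exponential moment bound of Lemma C.4 and its use in a Nazarov-type inequality for a varying metric.

**Minimax results.** Liu et al. (2026) study the minimax simple regret of logistic bandits. Maiti et al. (2026) study the minimax value of adaptivity in linear bandits. Both concern worst-case instances rather than a given prior.

## B ADDITIONAL DISCUSSIONS

### B.1 The Dependence on $S$

Take logistic rewards with $\eta_1=\theta\sim\mathcal N(0,S^2)$ and $\eta_2=0$. Pull arm 1 once, and recommend it if and only if the reward is 1. Then $\mathcal P_1\le\mathbb Ee^{-|\theta|}\le1/S$.

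The margin is $|\theta|\sqrt{S^{-2}+\psi''(\theta)}$, which is at most $\sqrt2|\theta|/S$ when $|\theta|\ge2\log S$. Hence $\mathcal Q_1(6\log S/S)=\Omega(\log S/S)$. For large $S$ and $\delta=1/S$, Theorem 4.2(i) would thus fail with $6\log S/S$ in place of $r_\delta$.

### B.2 The Posterior Mode Can Fail

This example is an instance of the phenomenon of Neyman and Scott (1948). Take logistic rewards and $(g_1,\dots,g_m,\zeta)\sim\mathcal N(0,I)$. Pull once each of $m$ arms with scores $b+g_k+m^{-1/4}\zeta$. Two further arms have scores $m\pm\zeta$, and one of them is best with probability tending to one. Here $S\le\sqrt2$.

Given $\zeta$, the rewards are i.i.d. with mean $p(b+m^{-1/4}\zeta)$, where $p(x)=\mathbb E\psi'(x+g_1)$. Comparing their average with $p(b)$ recovers the sign of $\zeta$ with probability tending to one. By Lemma C.1, the PoE of (1) tends to zero.

The convex function $\zeta\mapsto\min_gV(g,\zeta)$ has derivative $-m^{-1/4}\sum_kh(Y_k)$ at zero, where $h(y)$ solves $h=y-\psi'(b+h)$. As $b\to-\infty$, we have $h(1)\to1$, $h(0)\sim-e^b$ and $p(b)\sim e^{b+1/2}$. We can therefore fix $b$ so that $p(b)h(1)+(1-p(b))h(0)>0$.

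By the law of large numbers, the $\zeta$-coordinate of the mode is then positive with probability tending to one, whatever the sign of the true $\zeta$. Maximizing the score at the mode has PoE at least $1/2-o(1)$.

## C MISSING PROOFS

In C.1–C.3, we fix the history and write $\Lambda=\Lambda_N$ and $\rho=\rho_N$. Let $O_i=\{\theta:\eta_i>\eta_j\text{ for all }j\ne i\}$. These cells are disjoint, open and convex, and they cover $\mathbb R^d$ up to a null set. The smallest achievable posterior error is $\varepsilon_*=1-\max_i\pi(O_i)$.

### C.1 Technical Lemmas

**Lemma C.1.** *Under (A1), rule (1) has posterior error at most $e\,\varepsilon_*$.*

*Proof.* Let $j$ maximize $\pi(O_j)$. If $J_n=j$, there is nothing to prove. Otherwise, the closed halfspace $\{\eta_{J_n}\ge\eta_j\}$ contains the mean of $\pi$ and is disjoint from $O_j$. A halfspace containing the mean of a log-concave law has mass at least $1/e$ (Lovász and Vempala, 2007). Hence $e\,\varepsilon_*\ge1$. ∎

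**Lemma C.2.** *Under (A2), for all $\theta$ and $v$, with $\Lambda=\Lambda(\theta)$,*
$$\big\|\Lambda^{-1/2}D\Lambda[v]\,\Lambda^{-1/2}\big\|_F\le S\|v\|_\Lambda,\qquad\Lambda(\theta+v)\preceq e^{S\|v\|_\Lambda}\Lambda.$$

*Proof.* Since $\Lambda\succeq\Sigma_0^{-1}$, we have $M\|x_i\|_{\Lambda^{-1}}\le S$. Thus $M|x_i^\top v|\le S\|v\|_\Lambda$. The second claim follows because $\log\psi''$ is $M$-Lipschitz.

For the first claim, put $\alpha_i=N_i\psi''(\eta_i)$ and $y_i=\sqrt{\alpha_i}\,\Lambda^{-1/2}x_i$, so that $\sum_iy_iy_i^\top\preceq I$. The matrix in question is $\sum_ia_iy_iy_i^\top$, with $|a_i|\le M|x_i^\top v|$. Using $a_ia_j\le(a_i^2+a_j^2)/2$, its squared norm satisfies
$$\sum_{i,j}a_ia_j(y_i^\top y_j)^2\le\sum_ia_i^2\sum_j(y_i^\top y_j)^2\le\sum_ia_i^2\|y_i\|^2\le S^2\sum_i\alpha_i(x_i^\top v)^2\le S^2\|v\|_\Lambda^2.\qquad∎$$

### C.2 Proofs of the Upper Bounds

**Lemma C.3 (One dimension).** *Let $W$ be continuous and nondecreasing on $[0,\ell)$ and $C^2$ on $(0,\ell)$. Suppose that $W''\ge q$ for a continuous function $q>0$. Let $\nu$ be the law with density proportional to $e^{-W}$, and let $B_r=\{s:s\sqrt{q(s)}\le r\}$ for $r\in(0,1]$. Then $\nu(B_r)\ge r^2/15$. If $q^{-1/2}$ is $(S/2)$-Lipschitz, then also $\nu(B_r)\ge r/(24(1+S))$.*

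*Proof.* Normalize $W(0)=0$, and let $s_1=\sup\{s<\ell:W(s)\le1\}$. By convexity, $W(s)\le s/s_1$ for $s<s_1$, and $W(s)\ge s/s_1$ for $s>s_1$. Hence
$$\int_0^\ell e^{-W}\le(1+e^{-1})s_1,\qquad\int_0^{s_1/2}q\le W'(s_1/2)\le2/s_1.$$
Put $a=r^2s_1/4$. On $(0,a]\setminus B_r$ we have $q>r^2/a^2$, so this set has length at most $2a^2/(r^2s_1)=a/2$. Thus $B_r\cap(0,a]$ has length at least $r^2s_1/8$, and $W\le1/4$ on it. This gives
$$\nu(B_r)\ge\frac{e^{-1/4}r^2}{8(1+e^{-1})}\ge\frac{r^2}{15}.$$

For the second claim, let $r_0=1/(1+S)$. The first claim covers $r\ge r_0$, so assume $r<r_0$. By the length bound and continuity, $B_{r_0}$ contains a point $s_*\ge r_0^2s_1/8$. For $s\le s_*$,
$$q(s)^{-1/2}\ge(1+S)s_*-\tfrac S2s_*\ge r_0s_1/16.$$
Therefore $B_r\supseteq(0,rr_0s_1/16]$, and $W\le1/16$ on this interval. We obtain
$$\nu(B_r)\ge\frac{e^{-1/16}\,rr_0}{16(1+e^{-1})}\ge\frac{rr_0}{24}.\qquad∎$$

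We use the localization lemma in the following form (Lovász and Simonovits, 1993; Kannan et al., 1995). *Let $h_1,h_2$ be lower semicontinuous integrable functions on $\mathbb R^d$ with positive integrals. Then there exist $a,v\in\mathbb R^d$ and an affine function $l:[0,1]\to\mathbb R_+$ such that $\int_0^1l(t)^{d-1}h_k(a+tv)\,dt>0$ for $k=1,2$.*

**Proof of Theorems 4.1 and 4.2(ii).** Let $c=r^2/15$ for the first result and $c=r/(24(1+S))$ for the second. Let $Z=\{\rho\le r\}$, which is closed. We will show that
$$c\,\varepsilon_*\le2\pi(Z).\tag{4}$$
Both results follow from (4) and Lemma C.1 by averaging over $H_n$, since $30e\le82$ and $48e\le131$.

Assign the cells one by one to the lighter of two groups. This produces disjoint open sets $G_1,G_2$ whose masses sum to one and differ by at most $\max_i\pi(O_i)$. Each has mass at least $\varepsilon_*/2$.

Suppose that (4) fails. The functions $h_k=(c\mathbf 1_{G_k}-\mathbf 1_Z)\pi$ are then lower semicontinuous and have positive integrals. Localization gives a segment $\theta_t=a+tv$ and a measure $\nu$ on $[0,1]$, with density $l(t)^{d-1}\pi(\theta_t)$, such that
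$$c\,\nu(\theta_t\in G_k)>\nu(\theta_t\in Z)\qquad\text{for }k=1,2.\tag{5}$$
The segment meets both $G_1$ and $G_2$, so $v\ne0$. The density of $\nu$ is continuous and log-concave. On $(0,1)$, its negative logarithm has second derivative at least $q(t)=\|v\|_{\Lambda(\theta_t)}^2$. Under (A2), Lemma C.2 gives $|q'|\le Sq^{3/2}$, so $q^{-1/2}$ is $(S/2)$-Lipschitz.

Let $t_*$ maximize the density of $\nu$. By symmetry, we may assume that $\theta_{t_*}\notin G_1$. Take a cell $O_i\subseteq G_1$ that meets the segment. The set $I=\{t:\theta_t\in O_i\}$ is a relatively open interval that does not contain $t_*$. Let $t_0$ be its endpoint nearest to $t_*$. Then $t_0\notin I$, so $\eta_j(\theta_{t_0})\ge\eta_i(\theta_{t_0})$ for some $j\ne i$. For $t\in I$, the Cauchy–Schwarz inequality gives
$$\rho(\theta_t)\le\frac{|t-t_0|\,|(x_i-x_j)^\top v|}{\|x_i-x_j\|_{\Lambda(\theta_t)^{-1}}}\le|t-t_0|\sqrt{q(t)}.$$
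On $I$, the density of $\nu$ is nonincreasing in $s=|t-t_0|$. Lemma C.3 therefore yields $\nu(t\in I,\ \theta_t\in Z)\ge c\,\nu(I)$. Summing over the cells in $G_1$ contradicts (5). ∎

### C.3 Proof of the Lower Bound

**Lemma C.4 (Moving along the Fisher direction).** *Assume (A2). For $z\ne0$, define the following functions of $\theta$:*
$$s=\|z\|_{\Lambda^{-1}},\qquad u=\Lambda^{-1}z/s,\qquad\xi=DV[u]-\operatorname{div}u.$$
*Then $\|u\|_\Lambda=1$, and:*

*(a) $|D\log s[v]|\le\frac S2\|v\|_\Lambda$ for all $v$.*

*(b) $\mathbb E_\pi\exp\big(\pm\frac{\xi}{2(1+S)}\big)\le e^{1/4}$.*

*(c) $\mathbb E_\pi\,Dw[u]=\mathbb E_\pi[w\xi]$ for every bounded, locally Lipschitz $w$ such that $Dw[u]$ is bounded.*

*Proof.* Differentiating $s^2=z^\top\Lambda^{-1}z$ gives $D\log s[v]=-\frac12u^\top D\Lambda[v]\,u$. Lemma C.2 then implies (a).

The third derivative of $V$ is symmetric, so $D\Lambda[v]\,u=D\Lambda[u]\,v$. The Jacobian matrix of $u$ is therefore
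$$Du=-\big(\Lambda^{-1}-\tfrac12uu^\top\big)D\Lambda[u].$$
Put $B=\Lambda^{-1/2}D\Lambda[u]\Lambda^{-1/2}$ and $P=I-\frac12\Lambda^{1/2}uu^\top\Lambda^{1/2}$. Then $0\prec P\preceq I$, and $Du$ is similar to the symmetric matrix $-P^{1/2}BP^{1/2}$. By Lemma C.2, the eigenvalues $\lambda_k$ of $Du$ are real and satisfy $\sum_k\lambda_k^2\le S^2$.

Let $|t|=1/(2(1+S))$ and $T(\theta)=\theta+tu(\theta)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\det DT=\prod_k(1+t\lambda_k)\ge\exp\big(t\operatorname{div}u-t^2S^2\big).$$
Taylor's formula and the second part of Lemma C.2 give
$$V(T(\theta))\le V(\theta)+t\,DV[u]+\tfrac12t^2e^{1/2}\le V(\theta)+t\,DV[u]+t^2.$$
The field $u$ is bounded, because $\|u\|_{\Sigma_0^{-1}}\le1$. Hence $T$ is a proper $C^1$ map of $\mathbb R^d$ with nonvanishing Jacobian determinant. By Hadamard's global inverse theorem, it is a diffeomorphism. Changing variables,
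$$1=\int\pi(T(\theta))\det DT(\theta)\,d\theta\ge e^{-t^2(1+S^2)}\,\mathbb E_\pi e^{-t\xi}.$$
This proves (b), as $t^2(1+S^2)\le1/4$.

Finally, $\operatorname{div}(\pi u)=-\pi\xi$, which gives (c) for compactly supported $w$. In general, multiply $w$ by cutoffs that increase to one and whose gradients tend uniformly to zero. Passing to the limit is justified because $u$ is bounded and $\xi$ is integrable by (b). ∎

**Proof of Theorem 4.2(i).** Let $J=J_n$ and $\varepsilon=1-\pi(O_J)$. Put $r=r_\delta$, $\gamma=\delta/4$ and $L=\log(K/\gamma)$. It suffices to prove that $\pi(\rho\le r)\le2\varepsilon+\delta$, and then to average over $H_n$.

Below, the indices $j,k$ range over $[K]\setminus\{J\}$. Let $s_j,u_j,\xi_j$ be the functions of Lemma C.4 for $z_j=x_j-x_J$. Define
$$f_j=(\eta_j-\eta_J)/s_j,\qquad F=\max_jf_j.$$
Then $O_J=\{F<0\}$, and $\rho=-F$ on this set. Hence $\{\rho\le r\}\subseteq\{F\ge-r\}$.

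*Step 1: a smooth interpolation.* Let $\beta=L/r$, and let $\Pi$ be the projection onto $[-r,r]$. For $t\in[-r,2r]$, set
$$w_j=\frac{e^{\beta\Pi(f_j+t)}}{1+\sum_ke^{\beta\Pi(f_k+t)}},\qquad W=\sum_jw_j,\qquad G(t)=\mathbb E_\pi W.$$
If $t=-r$ and $F<0$, then $W\le Ke^{-L}=\gamma$. If $t=2r$ and $F\ge-r$, then $W\ge1-e^{-L}\ge1-\gamma$. Thus
$$G(-r)\le\varepsilon+\gamma,\qquad\pi(F\ge-r)\le G(2r)+\gamma.\tag{6}$$

*Step 2: comparing derivatives in $t$ and in $\theta$.* Let $\mathcal A=\{k:|f_k+t|<r\}$. For almost every $(t,\theta)$,
$$\partial_tW=\beta(1-W)\sum_{k\in\mathcal A}w_k,\qquad
\sum_jDw_j[u_j]=\beta\sum_{k\in\mathcal A}w_k\Big(Df_k[u_k]-\sum_jw_j\,Df_k[u_j]\Big).$$
Moreover,
$$Df_k[u_j]=z_k^\top u_j/s_k-f_k\,D\log s_k[u_j].$$
The first term lies in $[-1,1]$ by Cauchy–Schwarz, and it equals $1$ when $j=k$. For $k\in\mathcal A$ we have $|f_k|\le3r$, so by Lemma C.4(a) the second term is at most $\frac32Sr$ in absolute value.

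Consequently, each $Dw_j[u_j]$ is bounded, and the large parenthesis above is at least $1-W-3Sr$. Since $\beta r=L$, we obtain
$$\partial_tW\le\sum_jDw_j[u_j]+3SL\,W.\tag{7}$$

*Step 3: integration.* Let $\lambda=2(1+S)$. We use Lemma C.4(c), then the inequality $x\le L+e^{x-L}$ with $x=\xi_j/\lambda$, and then $w_j\le1$ and Lemma C.4(b):
$$\mathbb E_\pi\sum_jDw_j[u_j]=\mathbb E_\pi\sum_jw_j\xi_j\le\lambda L\,G(t)+\lambda Ke^{1/4-L}=\lambda L\,G(t)+\lambda e^{1/4}\gamma.$$
Together with (7), this shows that the Lipschitz function $G$ satisfies
$$G'(t)\le5(1+S)L\,\big(G(t)+\gamma\big)\qquad\text{for almost every }t.$$
The interval has length $3r$, and $15(1+S)Lr=3/5$. Grönwall's inequality and (6) give
$$\pi(F\ge-r)\le e^{3/5}(\varepsilon+2\gamma)\le2\varepsilon+\delta.\qquad∎$$

### C.4 Proofs for Fixed Allocations

**Proof of Corollary 4.3.** Fix $i<j$, and let $X=\eta_i-\eta_j$ and $s(\theta)=\|x_i-x_j\|_{\Lambda_N(\theta)^{-1}}$. Under the prior, $\theta=\theta^\circ+Xv$ for a fixed vector $v$, where $\theta^\circ$ is independent of $X$ and has the law of $\theta$ given $X=0$. Let $p$ be the Gaussian density of $X$. Since $s$ is bounded and continuous, dominated convergence gives
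$$\frac1r\,\mathbb P\big(|X|\le rs(\theta)\big)=\mathbb E\int\mathbf 1\{|y|\le s(\theta^\circ+ryv)\}\,p(ry)\,dy\;\longrightarrow\;2p(0)\,\mathbb Es(\theta^\circ)$$
as $r\to0$. Now apply Theorem 4.2(ii) with a union bound over pairs, and note that $262/\sqrt{2\pi}\le105$.

For the rate, $\|x_i\|_{\Lambda_N^{-1}}^2\le1/(N_i\psi''(\eta_i))\le e^{M|\eta_i|}/(N_i\psi''(0))$. The last expression is integrable under any Gaussian law. ∎

**Proof of Corollary 4.4.** We have $\|z\|_{\Lambda^{-1}}^{-2}=\min\{v^\top\Lambda v:z^\top v=1\}$, which is concave and nondecreasing in $\Lambda$. Square roots and minima preserve these properties. Hence $N\mapsto\rho_N(\theta)$ is concave and nondecreasing, and (2) is convex. Also, $N'\ge N/2$ implies $\rho_{N'}\ge\rho_N/\sqrt2$.

Let $N$ be an optimal fixed allocation, and put $\tilde\omega_i=N_i/(2n)+1/(2K)$. Then $\tilde\omega\in\Omega$, and Theorem 4.2(i) gives
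$$\mathcal C(\tilde\omega)\le P_0(\rho_N\le r_\delta)\le2\mathcal P_n^{\rm fix}+\delta.$$
Thus $\mathcal C(\omega)\le2(\mathcal P_n^{\rm fix}+\delta)$. Since $n\omega_i\ge1$, we have $\lfloor n\omega_i\rfloor\ge n\omega_i/2$. Therefore
$$P_0\big(\rho_{\lfloor n\omega\rfloor}\le r_\delta/4\big)\le P_0\big(\sqrt2\,\rho_{n\omega}\le r_\delta/2\big)\le2\,\mathcal C(\omega).$$
Theorem 4.2(ii) with $r=r_\delta/4$ gives the guarantee, with $C=131\cdot16\cdot25$.

For the last claim, let $g\ge0$ be a supergradient of $\omega\mapsto\rho_{n\omega}(\theta)$ at a point of $\Omega$. Concavity and $\rho_0\ge0$ give $g^\top\omega\le\rho_{n\omega}$, so $\|g\|_1\le2K\rho_{n\omega}$. The integrand of (2) vanishes unless $\sqrt2\rho_{n\omega}\le r_\delta$, so it has subgradients of norm at most $2K$. The standard bound for projected stochastic subgradient descent gives expected suboptimality $\delta$ after $\mathcal O(K^2/\delta^2)$ steps. Our bound on the PoE is linear in $\mathcal C(\omega)$, so it holds in expectation. ∎

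### C.5 Proofs for the Price of Non-Adaptivity

**Proof of Theorem 4.5(i).** Each $X_i=M(\eta_i(\theta)-\eta_i(\mu_0))$ is a centered Gaussian with variance at most $S^2$. With probability at least $1-2\delta$, both of the following hold:

- $|X_i|\le S\sqrt{2\log(K/\delta)}$ for all arms;
- $|X_k|\le S\sqrt{2\log(d^2/\delta)}$ for all $k$ in the support of $\omega^G$.

Recall that $\log\psi''$ is $M$-Lipschitz. On this event, (3) therefore implies, for every $N$ summing to $n$,
$$\sum_iN_i\,\psi''(\eta_i(\theta))\,x_ix_i^\top\preceq Rn\sum_k\omega_k^G\,\psi''(\eta_k(\theta))\,x_kx_k^\top.$$
So $\rho_{N'}\ge\rho_N$ on this event, for the realized counts $N$ of any policy. Theorem 4.2(i) yields $P_0(\rho_{N'}\le r_\delta)\le2\mathcal P_n^*+3\delta$. Theorem 4.2(ii) concludes the proof. ∎

**Proof of Theorem 4.5(ii).** Let $m\to\infty$, and let $\theta=((g_{b,k})_{b,k\in[m]},\zeta)$ be standard Gaussian. For $a\in[m]^m$, define
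$$Z_a=\frac1{\sqrt m}\sum_{b\in[m]}g_{b,a_b},\qquad\bar Z=\mathbb E\max_aZ_a=(1+o(1))\sqrt{2m\log m}.$$
With $S'=(1-1/m)S$, take three kinds of arms:

- *coordinate arms*, with scores $Sg_{b,k}$;
- *probes*, with scores $S'(Z_a-\bar Z)\pm S\zeta/m$;
- two *finalists*, with scores $m\pm S\zeta$.

The largest prior standard deviation of a score is $S$. Moreover, $d=m^2+1$ and $\log K=(1+o(1))m\log m$.

Let $\mathcal E$ be the event that $|\zeta|\ge m^{-2}$ and that $|\zeta|$, all $|g_{b,k}|$, and $|\max_aZ_a-\bar Z|$ are at most $3\sqrt{\log m}$. The maximum is a 1-Lipschitz function of $g$, so Gaussian concentration gives $\mathbb P(\mathcal E^c)=\mathcal O(m^{-2})$. On $\mathcal E$, the best arm is the finalist whose sign is that of $\zeta$.

*A two-batch policy.* Suppose that an arm whose score is $\mathcal O(\sqrt{\log m})$ in absolute value is pulled $m^7$ times. By Hoeffding's inequality, its mean is estimated within $m^{-13/4}$, except with probability $2e^{-2\sqrt m}$. The slope of $\psi'$ near such a score is $m^{-o(1)}$, so the score is estimated within $o(m^{-3})$.

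In the first batch, estimate every $g_{b,k}$ in this way, and let $\hat a$ maximize the estimate of $Z_a$. On $\mathcal E$, if these estimates succeed, both probes indexed by $\hat a$ have scores $\mathcal O(\sqrt{\log m})$ in absolute value. Their scores differ by $2S|\zeta|/m\ge2Sm^{-3}$. Estimating them in the second batch therefore reveals the sign of $\zeta$.

The policy uses $(m^2+2)m^7\le\log^9K$ pulls, and its PoE is $\mathcal O(m^{-2})=o(1/\log K)$.

*Fixed allocations.* We have $\psi'(\eta)\le e^\eta$ and $1-\psi'(\eta)\le e^{-\eta}$. For large $m$, under the prior, a given pull of a probe thus returns 1 with probability at most $p=\exp(S^2/2-S'\bar Z)$. Likewise, a given pull of a finalist returns 0 with probability at most $p$.

Consider a fixed allocation of $n'$ pulls. Except with probability $n'p$, all its probes return 0 and all its finalists return 1. Its decision then agrees with a function of the coordinate-arm rewards and of internal randomness, and these are independent of $\zeta$. Its PoE is therefore at least $1/2-n'p-\mathcal O(m^{-2})$. A PoE of at most $1/4$ forces
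$$n'\ge\frac1{5p}=\exp\big((1-o(1))S\sqrt{2\log K}\big).\qquad∎$$
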